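\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\begin{center}{\large #1}\end{center}}
\newcommand{\subsect}[1]{\begin{center}{\it #1}\end{center}}

\makeatletter
\renewcommand*{\@biblabel}[1]{\hfill#1.}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}

\begin{document}

\begin{center}
\large\bf On the accuracy of best low rank approximation \\
\vspace*{1mm}
of random matrices in the Chebyshev norm.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
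\end{center}

\vspace*{2mm}

\noindent
{\small Singular values determine the error of the best rank-$r$ approximation in unitarily invariant norms, but not in the Chebyshev norm. We show that for random singular vectors they determine the Chebyshev error as well. For an $n\times n$ matrix we find its order for every spectrum and every rank, and we find sharp constants in the two main regimes. For slowly decreasing singular values and $r=o(n)$, the error is asymptotically the root mean square entry of the SVD residual multiplied by $\sqrt{2\log(n/r)}$. For rapidly decreasing ones it is $2\sigma_{r+1}\log(n/r)/n$. In the first regime, for $r\gg\log n$, one step of the alternance method started from the SVD is asymptotically globally optimal. For flat spectra a random start suffices.}

\vspace*{3mm}

\sect{1. INTRODUCTION}

Let $A\in\R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. By the Eckart--Young theorem, its Frobenius distance to the matrices of rank at most $r$ is
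\[
\tau_r(A)=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]
No such formula exists for the entrywise error
\[
\mu_r(A)=\min_{\rank B\le r}\|A-B\|_C,\qquad \|X\|_C=\max_{i,j}|x_{ij}|,
\]
which depends on the singular vectors and is NP-hard to compute already for $r=1$ \cite{GS}.

Morozov, Zamarashkin and Tyrtyshnikov \cite{MZT} built an algorithm for this problem and tested it on the matrices
\begin{equation}\label{model}
A=U\Sigma V^\top,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_n),
\end{equation}
where $U$ and $V$ are independent uniformly distributed (Haar) orthogonal matrices. The errors they obtained were far below the theoretical bounds and hardly depended on the starting point. This raises two questions. What is the true size of $\mu_r(A)$ for a typical matrix with a given spectrum? Does the algorithm, which is only a local method, reach it?

In this paper, we study both questions for the model \eqref{model} with an arbitrary spectrum. Throughout, $1\le r<n$ and $\sigma_{r+1}>0$, and we write
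\begin{equation}\label{notation}
\tau=\tau_r(A),\quad \sigma=\sigma_{r+1},\quad d=\frac{\tau^2}{\sigma^2},\quad L=\log\frac{en}{r},\quad
\alpha=\frac{\tau\sqrt{2L}}{n},\quad \beta=\frac{2\sigma L}{n}.
\end{equation}
Thus $d$ is the stable rank of the SVD residual, and $\alpha^2/\beta^2=d/(2L)$. Our main result, Theorem~\ref{main}, states that $\mu_r(A)$ has order $\alpha+\beta$ for all $n$, $r$ and $\Sigma$, and that for $r=o(n)$
\begin{equation}\label{law}
\mu_r(A)=(1+o(1))\cdot
\begin{cases}
\alpha, & \text{if } d\gg L \text{ and } r\gg\log n,\\
\beta, & \text{if } d\ll L,
\end{cases}
\end{equation}
with probability tending to one. The first formula holds for all $r\ge1$ if also $\tau^2/\sigma_r^2\gg L$, and some such condition is necessary. No spectral gap is assumed. Theorem~\ref{algorithm} shows that, when $d$ and $r$ are large compared with $\log n$, one step of the algorithm of \cite{MZT} started from the SVD attains \eqref{law}. In the setting of the experiment in \cite{MZT}, a random start is enough.

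The first formula has a simple meaning. The entries of the SVD residual look like Gaussian variables with standard deviation $\tau/n$. With $r$ parameters per row one can suppress about $r$ of the largest entries in that row, and the $r$-th largest of $n$ Gaussian variables is about $\sqrt{2L}$ standard deviations. The main difficulty is to show that no choice of the two factors does better.

Section~2 reviews earlier work, and Section~3 collects the tools. Approximations are constructed in Section~4, and the lower bounds are proved in Section~5. In Section~6 we deduce the main theorems and compare them with published experiments. Section~7 lists the cases that remain open.

\sect{2. EXISTING RESULTS}

Udell and Townsend \cite{UT} showed that $\mu_r(A)\le C\|A\|_2\sqrt{\log n/r}$ for every matrix. A theorem of Alon and Klartag \cite{AK} allows one to replace $\log n$ by $L$. Budzinskiy \cite{B1} gained a factor of order $N/n$ for matrices of rank $N$ with incoherent column and row spaces. Cross approximation gives $\mu_r(A)\le2\sigma_{r+1}$ for $n\ge 2r-1$ \cite{OZ}; see \cite{Ul} for recent refinements. For a Haar orthogonal matrix and $r=o(n)$, these bounds are weaker than the trivial one, since Jiang \cite{J} proved that
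\begin{equation}\label{jiang}
\|U\|_C=(2+o(1))\sqrt{\log n/n}
\end{equation}
with probability tending to one. The Frobenius error of cross approximations for random singular vectors is studied in \cite{ZO}.

The alternance method of \cite{MZT} minimizes $\|A-YZ^\top\|_C$ over $Y$ and over $Z$ in turn. Each step splits into $n$ problems of best uniform approximation of a vector, which are solved by a generalized Remez algorithm. Limit points of the method satisfy a necessary optimality condition \cite{MZO}, and for $r=1$ a global minimum can be found by a search over sign patterns \cite{MSZ}.

Information on the typical error has been numerical. For singular values uniform on $[1,2]$ and $r=\sqrt n$, the fit in \cite{MZT} is $\log^{0.6}n/n^{0.5}$. For random orthogonal matrices and $r=40$, the rate observed in \cite{B2} is $\log n/\sqrt n$.

For a general spectrum, the only lower bound we know from the literature is the elementary one,
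\begin{equation}\label{trivial}
\mu_r(A)\ge\tau/n .
\end{equation}
For matrices with independent entries one can count sign patterns by Warren's theorem \cite{Wa}. This fails for \eqref{model}, where $A$ may have rank barely above $r$. The distance from one random vector to a fixed subspace is the subject of the theory of average widths \cite{MW,Ma}. We need this distance with a sharp constant and a general covariance, and for a subspace chosen after all the rows are known.

\sect{3. PRELIMINARIES}

We write $|z|$ for the Euclidean norm of a vector, $M^i$ for the $i$-th row of $M$ regarded as a column, and $M_{[m]}$ for the first $m$ rows of $M$. The truncated SVD of $A$ is $A_r$. The letter $g$ denotes a standard normal variable, $x$ a standard Gaussian vector, and $c,C$ positive absolute constants that may change from line to line.

Unless stated otherwise, $n\to\infty$, and $r$ and $\Sigma$ depend on $n$ in any way such that $r=o(n)$, that is, $L\to\infty$. The abbreviation w.h.p.\ means with probability tending to one.

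\subsect{3.1. Gaussian and Haar matrices}

The following facts are standard; see \cite{BLM,DS,An,Mu}, respectively.

\begin{statement}\label{gauss}
\begin{enumerate}
\item If $f$ is $\Lambda$-Lipschitz, then $f(x)$ has variance at most $\Lambda^2$, and $\E e^{\lambda(f(x)-\E f(x))}\le e^{\lambda^2\Lambda^2/2}$ for all real $\lambda$. Hence each one-sided deviation of size $\Lambda\sqrt{2y}$ has probability at most $e^{-y}$.
\item The expectations of the extreme singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$.
\item (Anderson). If $\xi,\xi'$ are independent centered Gaussian vectors and $h$ is a seminorm, then $\Prob(h(\xi+\xi')\le y)\le\Prob(h(\xi)\le y)$.
\item (Bartlett). Let $T$ be a lower triangular $m\times m$ matrix, independent of $U$, with independent entries $T_{ii}\sim\chi_{n-i+1}$ and $T_{il}\sim N(0,1)$ for $l<i$. Then $X=TU_{[m]}$ is a standard Gaussian $m\times n$ matrix.
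\end{enumerate}
\end{statement}

In the last item $\|T\|_2=\|X\|_2$ and $\sqrt{n-i}\le\E T_{ii}\le\sqrt n$. Let $u$ be uniform on the unit sphere of $\R^n$, and put $c_n=\E|x|\ge\sqrt{n-1}$. Jensen's inequality gives $\E\varphi(c_nu)\le\E\varphi(x)$ for convex $\varphi$. Applying this to $e^{\lambda f}$, we obtain for convex $\Lambda$-Lipschitz $f$
\begin{equation}\label{sphere}
\Prob\big(f(c_nu)>\E f(x)+\Lambda\sqrt{2y}\big)\le e^{-y}.
\end{equation}

\begin{lemma}\label{mgf}
Let $D$ be a diagonal matrix and $R=UDV^\top$. Let $W$ be a fixed matrix supported on $q<n$ rows and $q$ columns, and let $\omega=\|W\|_F/(n-q)$ satisfy $\omega\|D\|_2<1$. Then
\begin{equation}\label{mgf1}
\log\E e^{\langle W,R\rangle}\le\frac{\omega^2\|D\|_F^2}{2(1-\omega^2\|D\|_2^2)}.
\end{equation}
Moreover, for fixed vectors $v,w$ and $y>0$, with probability at least $1-2e^{-y}$,
\begin{equation}\label{mgf2}
|v^\top Rw|\le\frac{|v||w|}{n-1}\big(\|D\|_F\sqrt{2y}+\|D\|_2\,y\big).
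\end{equation}
\end{lemma}
\begin{proof}
We may regard $W$ as the leading $q\times q$ block. Take independent Bartlett matrices $T,T'$, and put $X=TU_{[q]}$, $Y=T'V_{[q]}$, $J=\E T$ and $W'=J^{-1}WJ^{-1}$. Then $\|W'\|_F\le\omega$, and $\langle W,R\rangle$ is the conditional expectation of $\langle W',XDY^\top\rangle$ given $U,V$. Let $s_a$ be the singular values of $W'$. By Jensen's inequality and the identity $\E e^{sgg'}=(1-s^2)^{-1/2}$ for independent standard normal $g,g'$,
\[
\E e^{\langle W,R\rangle}\le\prod_{a,b}(1-s_a^2D_{bb}^2)^{-1/2}.
\]
Since $-\log(1-z)\le z/(1-z)$, this gives \eqref{mgf1}. For \eqref{mgf2}, rotation invariance allows us to take $v=w=e_1$. Apply \eqref{mgf1} with $q=1$ and $\omega=\sqrt{2y}/(\|D\|_F+\|D\|_2\sqrt{2y})$, and use Markov's inequality.
\end{proof}

If $\Prob(\xi>b+\Lambda y)\le2e^{-y^2/2}$ for all $y\ge0$, then
\begin{equation}\label{soft}
\E\big(\xi-b-\Lambda\sqrt{2L}\big)_+^2\le2\Lambda^2\int_0^\infty2y\,e^{-L-y\sqrt{2L}}\,dy\le\frac{\Lambda^2r}{nL}.
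\end{equation}
We will use this for the convex $1$-Lipschitz function
\[
f(z)=\Big(\sum_{j=1}^n\big(|z_j|-\sqrt{2L}\big)_+^2\Big)^{1/2}.
\]
If the coordinates of $z$ are centered Gaussian with variance at most one, not necessarily independent, then \eqref{soft} gives
\begin{equation}\label{excess}
\E f(z)\le\sqrt{r/L}.
\end{equation}

\subsect{3.2. Approximation from a random subspace}

\begin{theorem}\label{kashin}
(Kashin, Garnaev--Gluskin \cite{Ka,GG}; see also \cite{FR}). Let $1\le r<n$, and let $H$ be a uniformly distributed $r$-dimensional subspace of $\R^n$. With probability at least $1-Ce^{-cr}$,
\begin{equation}\label{kappa}
|w|\le\kappa\|w\|_1\quad\text{for all }w\in H^\perp,\qquad\text{where }\kappa=C\sqrt{L/r}.
\end{equation}
\end{theorem}

\begin{lemma}\label{flatten}
Let $H$ satisfy \eqref{kappa}. For every $R\in\R^{n\times N}$ and $\theta\ge0$ there is a matrix $M$ with columns in $H$ such that
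\[
\max_i|R^i-M^i|\le\theta+\kappa\Big(\sum_i(|R^i|-\theta)_+^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By duality, the minimum of the left side over $M$ is the maximum of $\langle W,R\rangle$ over the matrices $W$ with columns in $H^\perp$ and $\sum_i|W^i|\le1$. For such $W$, Jensen's inequality and \eqref{kappa} give
\[
\sqrt{2/\pi}\,\|W\|_F\le\E|Wx|\le\kappa\,\E\|Wx\|_1\le\kappa\sqrt{2/\pi}.
\]
Now use $\langle W,R\rangle\le\theta+\sum_i|W^i|(|R^i|-\theta)_+$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsect{3.3. The mean of the largest entries}

For the lower bounds we set
\[
k=\lceil rL^7\rceil,\qquad \W=\{w\in\R^n:\ \|w\|_1\le1,\ \|w\|_\infty\le1/k\},\qquad \|z\|_{(k)}=\max_{w\in\W}\langle w,z\rangle .
\]
Note that $kL=o(n)$, and that $|w|\le k^{-1/2}$ on $\W$. The norm $\|z\|_{(k)}$ is the mean of the $k$ largest numbers $|z_j|$, so
\begin{equation}\label{knorm}
\|z\|_1/n\le\|z\|_{(k)}\le\sqrt{2L}+k^{-1/2}f(z).
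\end{equation}
The extreme points of $\W$ have $k$ nonzero entries, each equal to $\pm1/k$. For large $L$, their number is
\begin{equation}\label{count}
2^k\binom nk\le(2en/k)^k\le e^{kL}.
\end{equation}
Finally, for fixed $\eps\in(0,1)$ and large $L$, the Gaussian tail estimate gives
\begin{equation}\label{many}
n\,\Prob\big(|g|>(1-\eps)\sqrt{2L}+1\big)\ge re^{\eps L}\ge kL .
\end{equation}

\sect{4. ON THE PROBLEM OF CONSTRUCTING APPROXIMATIONS}

\subsect{4.1. Two convex steps}

We first analyze one step of the alternance method.

\begin{lemma}\label{step}
Let $r/\log n\to\infty$, and let the rows of a fixed $R\in\R^{n\times n}$ have norm at most $\varrho$. Let $H$ be a uniformly distributed $r$-dimensional subspace, which may depend on $V$. Then w.h.p.\ every row of $RV^\top$ is within $\ell_\infty$-distance $(1+o(1))\varrho\sqrt{2L/n}$ of $H$. This holds uniformly in $R$.
\end{lemma}
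\begin{proof}
The $i$-th row is $|R^i|u_i$, where $u_i$ is uniform on the sphere. By \eqref{sphere} and \eqref{excess}, with probability at least $1-1/n$ we have $f(c_nu_i)\le\sqrt{r/L}+2\sqrt{\log n}$ for all $i$. Also, $H$ satisfies \eqref{kappa} w.h.p. Lemma~\ref{flatten} with $N=1$ then bounds the distance from $c_nu_i$ to $H$ by
\[
\sqrt{2L}+C+C\sqrt{L\log n/r}=(1+o(1))\sqrt{2L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
If $r/\log n\to\infty$, then w.h.p.\ $\mu_r(A)\le(1+o(1))(\alpha+\beta)$. If $r\le\log^2n$, then w.h.p.\ $\mu_r(A)\le(1+o(1))(\sqrt2\alpha+\beta)$.
\end{theorem}
\begin{proof}
Let $D=\diag(0,\dots,0,\sigma_{r+1},\dots,\sigma_n)$, so that $A-A_r=UDV^\top$. If $r\le\log^2n$, then $L\sim\log n$. The second claim follows by applying \eqref{mgf2} to all entries of $A-A_r$ with $y=2\log n+\log\log n$.

For the first claim, we begin by shortening the long rows of $UD$. Put $\theta=\tau+\sigma\sqrt{2L}$. The function $|Dx|$ is $\sigma$-Lipschitz and has mean at most $\tau$. By convexity and \eqref{soft},
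\[
\kappa^2\,\E\sum_i\big(c_n|DU^i|-\theta\big)_+^2\le\kappa^2n\,\E(|Dx|-\theta)_+^2\le C\sigma^2 .
\]
Apply Markov's inequality, and then Lemma~\ref{flatten} to the span of the first $r$ columns of $U$. We obtain, w.h.p., a matrix $M$ that depends only on $U$, has its columns in this span, and is such that the rows of $R=UD-M$ have norm at most
\[
\varrho=\big(\tau+\sigma\sqrt{2L}+\sigma L^{1/4}\big)/c_n .
\]

The columns of $B_0=U\Sigma-R=U(\Sigma-D)+M$ lie in the same span. Hence its rows lie in an $r$-dimensional subspace $H_0$ depending only on $U$. Given $U$, the subspace $H=VH_0$ is uniformly distributed, and it contains the rows of $B_0V^\top$. Since $A=B_0V^\top+RV^\top$, Lemma~\ref{step} puts every row of $A$ within $\ell_\infty$-distance $(1+o(1))\varrho\sqrt{2L/n}=(1+o(1))(\alpha+\beta)$ of $H$.
\end{proof}

{\bf Note 1.} If both steps use Lemma~\ref{flatten} with $\theta=0$, we get $\mu_r(A)\le\kappa^2\tau=CL\tau/r$ with probability at least $1-Ce^{-cr}$. This holds for all $1\le r<n$.

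\subsect{4.2. A correction of rank one}

Lemma~\ref{step} needs $r\gg\log n$. For small $r$, a single unit of rank can do the same work, provided its factors are adapted to the large entries. Graphs were used to choose the signs of rank-one factors in \cite{GS,MSZ}. Here the relevant graph turns out to be a forest.

\begin{theorem}\label{rankone}
If $\sigma_r^2\log n=o(\tau_{r-1}(A)^2)$, then w.h.p.\ $\mu_r(A)\le(1+o(1))\tau_{r-1}(A)\sqrt{2\log n}/n$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$, and put $t=1+\delta$ and $q=\lceil1/\delta\rceil+1$. It suffices to approximate
\[
Z=\frac{n\,(A-A_{r-1})}{\tau_{r-1}(A)\sqrt{2\log n}}
\]
by a rank-one matrix with error at most $t$. Regard the entries $z_e$ as the edges of a complete bipartite graph, whose vertices are the rows and the columns.

For a set $F$ of at most $2q$ edges, summing \eqref{mgf1} over all choices of signs gives
\[
\E\, n^{\sum_{e\in F}2|z_e|}\le n^{|F|+o(1)}.
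\]
Let $v(F)$ be the number of vertices of $F$. There are $O_q(n^v)$ such sets with $v(F)=v$. By Markov's inequality, w.h.p.
\begin{equation}\label{sparse}
\sum_{e\in F}(2|z_e|-1)\le v(F)+\delta\qquad\text{whenever }|F|\le2q .
\end{equation}
Assume that \eqref{sparse} holds. For a vertex $v$, let $e(v)$ be an incident edge with the largest $|z_e|$, and put $h_v=(|z_{e(v)}|-t)_+$. Applied to one edge, \eqref{sparse} gives $h_v\le1$. Call an edge $e=ij$ \emph{critical} if
\[
|z_e|+\sqrt{h_ih_j}>t .
\]
Both ends of a critical edge have $h>0$. Conversely, $e(v)$ is critical whenever $h_v>0$.

We claim that the critical edges form a forest. Suppose not, and take a shortest critical cycle. If it has at most $q$ vertices, let $S$ be its vertex set. Otherwise let $S$ consist of $q$ consecutive vertices of the cycle. The critical edges inside $S$ form a cycle or a path $F_0$. Put $F=F_0\cup\{e(v):v\in S\}$. This set is connected, and $|F|\le2q$. Write
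\[
y_e=|z_e|-t,\qquad m_e=\sum_{v\in S:\ e(v)=e}h_v .
\]
An edge of $F\setminus F_0$ has only one end in $S$, so $y_e=m_e$ for it. For $e=ij\in F_0$ we have
\[
y_e+\tfrac12(h_i+h_j)\ge m_e .
\]
Indeed, if the sum defining $m_e$ is empty, this follows from criticality. If it has one term, then $y_e=m_e$. If it has two, then $y_e=h_i=h_j$.

Every vertex has degree at most two in $F_0$, and $\sum_{e\in F}m_e=\sum_{v\in S}h_v$. Summation therefore gives $\sum_{e\in F}y_e\ge0$, so the left side of \eqref{sparse} is at least $(1+2\delta)|F|$. In the case of a cycle, $v(F)\le|F|$. In the case of a path, $v(F)\le|F|+1$ and $|F|\ge1/\delta$. Both cases contradict \eqref{sparse}, which proves the claim.

On a forest we can choose vertex signs $s_v$ so that $s_is_j$ is the sign of $z_{ij}$ on every critical edge. Put $b_{ij}=s_is_j\sqrt{h_ih_j}$. On the other edges $|z_{ij}-b_{ij}|\le t$ by definition. On a critical edge $z_{ij}$ and $b_{ij}$ have the same sign, and $|z_{ij}|-t\le|b_{ij}|\le1$. So the error there is also at most $t$.
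\end{proof}

\sect{5. ON THE PROBLEM OF BOUNDING THE ERROR FROM BELOW}

\subsect{5.1. The contribution of one singular value}

The first bound uses the Borsuk--Ulam theorem, as in Tikhomirov's theorem on the widths of a ball \cite{Ti}.

\begin{theorem}\label{lowerbeta}
W.h.p.\ $\mu_r(A)\ge(1-o(1))\beta-\tau/n$.
\end{theorem}
\begin{proof}
Fix $\eps\in(0,1/2)$ and put $\ell=(1-2\eps)\sqrt{2L/n}$. Write $A=U_1\Sigma_1V_1^\top+R$, where the first term contains the first $r+1$ singular triples. Let $\mathcal N$ be a symmetric $\delta$-net of the unit sphere $S^r\subset\R^{r+1}$, with $\delta=\sqrt{k/n}$ and $\log|\mathcal N|\le CrL$.

By \eqref{many} and Chernoff's inequality, with probability at least $1-2e^{-k/4}$ the vector $x\in\R^n$ has at least $k$ coordinates of modulus above $(1-\eps)\sqrt{2L}$ and satisfies $|x|\le\sqrt n+\sqrt k$. For $\phi\in\mathcal N$, the vector $V_1\phi$ is distributed as $x/|x|$. Hence w.h.p.\ $\|V_1\phi\|_{(k)}\ge\ell+2/\sqrt n$ for all $\phi\in\mathcal N$. Choose $w_\phi\in\W$ attaining this norm, with $w_{-\phi}=-w_\phi$. Choose $v_\phi$ in the same way for $U_1$. Since $\delta k^{-1/2}=n^{-1/2}$,
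\begin{equation}\label{net}
\langle w_\phi,V_1\theta\rangle\ge\ell,\qquad \langle v_\phi,U_1\theta\rangle\ge\ell\qquad\text{whenever }|\theta-\phi|\le2\delta .
\end{equation}
Given $U_1$ and $V_1$, the matrix $R$ has Haar singular vectors on the orthogonal complements. Apply \eqref{mgf2} in dimension $n-r-1$, with $y=CrL=o(k)$. We get, w.h.p., $|v_{\phi}^\top Rw_{\phi'}|\le\tau/n$ for all $\phi,\phi'\in\mathcal N$.

For $\theta\in S^r$, let $w(\theta)$ be the convex combination of the vectors $w_\phi$ with weights proportional to $(2\delta-|\theta-\phi|)_+$. This map is odd and continuous, and $|V_1^\top w(\theta)|\ge\ell$ by \eqref{net}.

Let $\rank B\le r$. By the Borsuk--Ulam theorem, $Bw(\theta)=0$ for some $\theta$. The vector $\xi=\Sigma_1V_1^\top w(\theta)$ has norm at least $\sigma\ell$. Taking $\phi\in\mathcal N$ within $\delta$ of $\xi/|\xi|$, we obtain
\[
\|A-B\|_C\ge v_\phi^\top(A-B)w(\theta)=\langle v_\phi,U_1\xi\rangle+v_\phi^\top Rw(\theta)\ge\sigma\ell^2-\tau/n .\qedhere
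\]
\end{proof}

\subsect{5.2. The distance from a Gaussian vector to a subspace}

The next lemma compares a Gaussian vector, taken modulo an arbitrary subspace, with a vector of independent coordinates. The proof is a Gaussian interpolation of Slepian type. It rests on the fact that the Laplacian of the optimal value is a weighted sum of squared regression residuals.

\begin{lemma}\label{interp}
Let $\Gamma\in\R^{n\times N}$ and $\rho>0$. Suppose that for every subspace of $\R^N$ of dimension at most $r$, at most $k$ rows of $\Gamma$ lie at distance less than $\rho$ from it. Then for every subspace $H\subset\R^n$ of dimension at most $r$ and every $\theta\ge0$,
\[
\E\min_{b\in H}\sum_{j=1}^n\big(|(\Gamma x)_j-b_j|-\theta\big)_+\ \ge\ n\,\E(\rho|g|-\theta)_+-k\rho .
\]
\end{lemma}
\begin{proof}
We may assume that $H$ is the range of a matrix $Q\in\R^{n\times r}$ of full rank. For $0\le s\le1$ put
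\[
\psi_s(z)=\E\big(|z+\rho\sqrt{1-s}\,g|-\theta\big)_+,\qquad
F(s,y)=\min_{u\in\R^r}\sum_j\psi_s\big(\langle\Gamma^j,y\rangle-\langle Q^j,u\rangle\big).
\]
For $s<1$ the function $\psi_s$ is smooth, even, coercive and $1$-Lipschitz, and
\[
\partial_s\psi_s=-\frac{\rho^2}2\psi_s'',\qquad 0<\psi_s''\le\frac{2}{\rho\sqrt{2\pi(1-s)}} .
\]
So the minimizer $u(s,y)$ is unique, and it is smooth by the implicit function theorem. Let $e_j=\langle\Gamma^j,y\rangle-\langle Q^j,u\rangle$ be the optimal residuals, and let $\omega_j=\psi_s''(e_j)$. With $J=\partial u/\partial y$ we have $\nabla e_j=\Gamma^j-J^\top Q^j$.

The optimality condition is $\sum_j\psi_s'(e_j)Q^j=0$. It gives $\partial_sF=-\frac{\rho^2}2\sum_j\omega_j$ and $\nabla F=\sum_j\psi_s'(e_j)\Gamma^j$. Differentiating the condition gives $\sum_j\omega_jQ^j(\nabla e_j)^\top=0$. Therefore
\[
\Delta F=\sum_j\omega_j\langle\nabla e_j,\Gamma^j\rangle=\sum_j\omega_j|\nabla e_j|^2 .
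\]
All the vectors $J^\top Q^j$ lie in one subspace of dimension at most $r$. Hence $|\nabla e_j|\ge\rho$ for all but at most $k$ indices, and
\[
\Big(\partial_s+\frac12\Delta\Big)F=\frac12\sum_j\omega_j\big(|\nabla e_j|^2-\rho^2\big)\ge-\frac{k\rho}{\sqrt{2\pi(1-s)}} .
\]

The function $F$ is convex in $y$, and $\Delta F\le\sum_j\omega_j|\Gamma^j|^2$ by the Cauchy--Schwarz inequality. So its derivatives are bounded when $s$ stays away from $1$, and Gaussian integration by parts yields
\[
\frac{d}{ds}\E F(s,\sqrt s\,x)=\E\Big[\Big(\partial_s+\frac12\Delta\Big)F\Big](s,\sqrt s\,x).
\]
Integrate over $(0,1)$, using that $\psi_s\to\psi_1$ uniformly. We get $\E F(1,x)\ge F(0,0)-k\rho\sqrt{2/\pi}$. Finally, $F(0,0)=n\psi_0(0)$ because $\psi_0$ is even and convex.
\end{proof}

For a subspace $H\subset\R^n$, consider the seminorm
\begin{equation}\label{dual}
h_H(z)=\min_{b\in H}\|z-b\|_{(k)}=\max_{w\in\W\cap H^\perp}\langle w,z\rangle .
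\end{equation}

\begin{lemma}\label{onerow}
Fix $\eps\in(0,1/3)$ and put
\[
\Gamma=\sqrt n\,V\Sigma,\qquad h_0=(1-3\eps)\tau\sqrt{2L}-C\sigma L,\qquad \Lambda=C\big(\sigma\sqrt L+\tau/\sqrt k\big),
\]
with suitable absolute constants. Then w.h.p.\ $V$ has the following property. For every subspace $H$ of dimension at most $r$ and every $\lambda>0$,
\begin{equation}\label{laplace}
\E_x\,e^{-\lambda h_H(\Gamma x)}\le e^{-\lambda h_0+\lambda^2\Lambda^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\Sigma=\diag(\min\{\sigma_i,\sigma\})$ and $\bar\Gamma=\sqrt n\,V\bar\Sigma$. By Anderson's inequality, it suffices to prove \eqref{laplace} for $\bar\Gamma$. By Statement~\ref{gauss}, it is enough to show that $h(x)=h_H(\bar\Gamma x)$ is $\Lambda$-Lipschitz and that $\E h\ge h_0$.

\emph{The Lipschitz constant.} It is at most the maximum of $|\bar\Gamma^\top w|$ over the extreme points $w$ of $\W$. For each of them, $V^\top w$ is uniform on the sphere of radius $k^{-1/2}$. Also $\|\bar\Sigma\|_F\le\tau+\sigma\sqrt r$. By \eqref{sphere} with $y=2kL$ and by \eqref{count}, w.h.p.\ the maximum is at most
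\[
\frac{\sqrt n}{c_n\sqrt k}\big(\tau+\sigma\sqrt r+2\sigma\sqrt{kL}\big)\le\Lambda .
\]

\emph{The hypothesis of Lemma~\ref{interp}.} Put $\rho=(1-\eps)\tau-3\sigma\sqrt L$. If $\rho\le0$, then $h_0\le0$ and there is nothing more to prove. So assume $\rho>0$. Let $Y$ be a standard Gaussian $k\times n$ matrix, and let $Y_N$ consist of its first $N$ columns. We claim that, uniformly in $N>r$,
\begin{equation}\label{wishart}
\E\,\tau_r(Y_N)^2\ge(1-o(1))\,k(N-r).
\end{equation}
For $N\le\sqrt{rk}$, the left side is at least $(N-r)(\sqrt k-\sqrt N)^2$, by the bound on the smallest singular value. For $N>\sqrt{rk}$, it is at least $kN-r\,\E\|Y_N\|_2^2\ge kN-3r(k+N)$. Since $r=o(k)$, both cases give \eqref{wishart}.

Put $a_N=\sigma_N^2-\sigma_{N+1}^2\ge0$, where $\sigma_{n+1}=0$. Then $\sum_{N>r}a_N(N-r)=\tau^2$. For every orthogonal projection $\Pi$ of rank $r$ in $\R^k$,
\[
\|(I-\Pi)Y\bar\Sigma\|_F^2=\sum_{N>r}a_N\|(I-\Pi)Y_N\|_F^2\ge\sum_{N>r}a_N\,\tau_r(Y_N)^2 .
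\]
Hence $\E\,\tau_r(Y\bar\Sigma)^2\ge(1-o(1))k\tau^2$. The function $Y\mapsto\tau_r(Y\bar\Sigma)$ is $\sigma$-Lipschitz. So, with probability at least $1-2e^{-2kL}$,
\[
\tau_r(Y\bar\Sigma)\ge(1-o(1))\sqrt k\,\tau-3\sigma\sqrt{kL},\qquad \|Y\|_2\le\sqrt n+3\sqrt{kL}=(1+o(1))\sqrt n .
\]
Writing $Y=TV_{[k]}$, we have $\tau_r(Y\bar\Sigma)\le\|Y\|_2\,\tau_r(V_{[k]}\bar\Sigma)$. Thus $\tau_r(\bar\Gamma_{[k]})\ge\rho\sqrt k$ with the same probability. By \eqref{count}, w.h.p.\ this inequality holds for every set of $k$ rows of $\bar\Gamma$. Then no $k$ rows can all be closer than $\rho$ to one $r$-dimensional subspace.

\emph{The mean.} Put $\theta=(1-\eps)\rho\sqrt{2L}$, and let $\Phi(x)$ be the minimum in Lemma~\ref{interp} for $\bar\Gamma$. That lemma and \eqref{many} give
\begin{equation}\label{phi}
\E\Phi\ge(L-1)k\rho .
\end{equation}
If $h(x)\le\theta$, then at most $k$ entries of the optimal residual in \eqref{dual} exceed $\theta$ in modulus, and $\Phi(x)\le k\theta$. In all cases $\Phi(x)\le nh(x)$ by \eqref{knorm}.

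Suppose that $\E h\le\theta-2\Lambda\sqrt L$. Then $\theta\ge2\Lambda$, and $\Prob(h>\theta+y)\le e^{-2L-y^2/(2\Lambda^2)}$ for $y\ge0$. Hence $\E[h;\,h>\theta]\le2\theta e^{-2L}$, and
\[
\E\Phi\le k\theta+2n\theta e^{-2L}\le2k\theta\le2k\rho\sqrt{2L}.
\]
This contradicts \eqref{phi} for large $L$. Therefore $\E h>\theta-2\Lambda\sqrt L\ge h_0$.
\end{proof}

\subsect{5.3. From one row to the whole matrix}

Lemma~\ref{onerow} treats a row that is independent of $H$, whereas the row space of a best approximation depends on all the rows. A union bound over subspaces is too costly. They have about $nr$ parameters, and a row has only about $d$ effective random coordinates, where $d$ may be much smaller than $r$.

Instead, we read the rows in order and learn the right factor by online gradient descent \cite{Zi}. The current subspace then depends only on the earlier rows and on a noisy hint about the left factor. The dependence introduced by the hint is removed by a change of measure, as in PAC-Bayesian bounds \cite{Mc}. The hint is cheap because of the following estimate, versions of which are used in the analysis of factored gradient methods \cite{TMC}.

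\begin{lemma}\label{factor}
Let $A_r=U_1\Sigma_1V_1^\top$ with $\Sigma_1\in\R^{r\times r}$. Let $\rank B\le r$ and $\Delta=\|A_r-B\|_F$. Then $B=Z(V_1\Sigma_1+Q)^\top$, where
\[
Z^\top Z=I_r,\qquad \|Z-U_1\|_F\le\sqrt2\,\Delta/\sigma,\qquad \|Q\|_F\le2\Delta .
\]
\end{lemma}
\begin{proof}
Take $Z$ with $r$ orthonormal columns whose span contains the range of $B$. By the polar decomposition, we can arrange that $K=U_1^\top Z$ is symmetric and $0\preceq K\preceq I$. Then $(I-K)^2\preceq I-K\preceq I-K^2$, and
\[
\tr\Sigma_1^2(I-K^2)=\|(I-ZZ^\top)A_r\|_F^2\le\Delta^2 .
\]
Thus $\|Z-U_1\|_F^2=2\tr(I-K)\le2\Delta^2/\sigma^2$ and $\|\Sigma_1(I-K)\|_F\le\Delta$. It remains to put
\[
Q=B^\top Z-V_1\Sigma_1=(B-A_r)^\top Z-V_1\Sigma_1(I-K).\qedhere
\]
\end{proof}

\begin{theorem}\label{loweralpha}
W.h.p.\ $\mu_r(A)\ge(1-o(1))\alpha-C\beta$.
\end{theorem}
\begin{proof}
Fix $\eps$, and take $\Gamma$, $h_0$, $\Lambda$ from Lemma~\ref{onerow}. Choose a best approximation $B$ measurably in $U,V$. Put $E=A-B$ and $t=n\|E\|_C$. We only need to consider the event $t\le\tau\sqrt{2L}$.

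\emph{Step 1. Gaussian rows.} Let $m=\lceil n/L^2\rceil$, and let $T$ be an $m\times m$ Bartlett matrix independent of $U,V$. The rows $x_1,\dots,x_m$ of $X=TU_{[m]}$ are independent standard Gaussian vectors, and they are independent of $V$. W.h.p.\ $\|T\|_2\le3\sqrt n$. The rows of $\sqrt n\,TA_{[m]}$ are $a_i=\Gamma x_i$.

Let $\Gamma_1$ consist of the first $r$ columns of $\Gamma$, and let $x_i'$ consist of the first $r$ coordinates of $x_i$. Apply Lemma~\ref{factor}, in which $\Delta\le\tau+t\le3\tau\sqrt L$. We obtain
\[
a_i=Gu_i+e_i,\qquad u_i=x_i'+p_i,\qquad G=\Gamma_1+\sqrt n\,Q,
\]
where $u_i$, $p_i$ and $e_i$ are the rows of $TZ_{[m]}$, $T(Z-U_1)_{[m]}$ and $\sqrt n\,TE_{[m]}$. Moreover,
\begin{equation}\label{sizes}
\|G-\Gamma_1\|_F^2\le CnL\tau^2,\qquad \sum_i|u_i|^2\le Cnr,\qquad \sum_i|p_i|^2\le Cn\min\{Ld,\,r\}.
\end{equation}

Next, write $e_i=\sqrt n\,T_{ii}E^i+\xi_i$. Given $U,V$, the coordinates of $\xi_i=\sqrt n\sum_{l<i}T_{il}E^l$ are centered Gaussian with variance at most $t^2m/n\le2t^2/L^2$. By \eqref{knorm} and \eqref{excess}, $\E\|\xi_i\|_{(k)}\le Ct/\sqrt L\le C\tau$. Also $\|\sqrt n\,T_{ii}E^i\|_\infty\le tT_{ii}/\sqrt n$ and $\E(T_{ii}-\sqrt n)_+\le1$. Hence $\E(\|e_i\|_{(k)}-t)_+\le C\tau$, and by Markov's inequality, w.h.p.
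\begin{equation}\label{errors}
\sum_i\|e_i\|_{(k)}\le m\big(t+\tau L^{1/4}\big).
\end{equation}

\emph{Step 2. The online process.} Put $\eta=\tau L^3$. For an arbitrary sequence $\zeta=(\zeta_1,\dots,\zeta_m)$ of vectors in $\R^r$, define $n\times r$ matrices $G_i$ as follows. Start with $G_1=\Gamma_1$. Given $G_i$, let $w_i$ be the shortest maximizer of $\langle w,a_i\rangle$ over the vectors $w\in\W$ with $G_i^\top w=0$. Then set
\[
y_i=x_i'+\zeta_i,\qquad G_{i+1}=G_i+\eta\,w_iy_i^\top .
\]
The sum $S(\zeta)=\sum_i\langle w_i,a_i\rangle$ depends only on $\zeta$, $X$ and $V$.

Let $\pi$ be the law $N(0,L^4I_{mr})$, and let $\pi_p$ be its shift by $p=(p_1,\dots,p_m)$. We estimate $\int S\,d\pi_p$ from both sides.

\emph{Step 3. The estimate from below.} Fix $V$ satisfying \eqref{laplace}, and put $\lambda=\tau/\Lambda^2$. For fixed $\zeta$, the matrix $G_i$ is determined by $x_1,\dots,x_{i-1}$. By \eqref{dual}, $\langle w_i,a_i\rangle=h_{H_i}(\Gamma x_i)$, where $H_i$ is the range of $G_i$. Successive conditioning therefore gives
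\[
\E_X\,e^{-\lambda S(\zeta)}\le e^{-\lambda m(h_0-\tau/2)} .
\]
Integrate over $\zeta$ and apply Markov's inequality. With probability at least $1-1/L$ over $X$,
\[
\int e^{-\lambda S}\,d\pi\le L\,e^{-\lambda m(h_0-\tau/2)} .
\]
By Jensen's inequality, for every $p$, including one that depends on $X$,
\[
\log\int e^{-\lambda S}\,d\pi\ge-\lambda\int S\,d\pi_p-\mathcal K,\qquad \mathcal K=\int\log\frac{d\pi_p}{d\pi}\,d\pi_p=\frac{1}{2L^4}\sum_i|p_i|^2 .
\]
From \eqref{sizes} and $n\le mL^2$ we get
\[
\Lambda^2\mathcal K\le\frac{Cm}{L^2}\Big(\sigma^2L\cdot Ld+\frac{\tau^2}k\cdot r\Big)\le Cm\tau^2 .
\]
Also $\Lambda^2\log L\le C\tau^2L\log L\le Cm\tau^2$, because $m\ge e^{L-1}/L^2$. Consequently,
\begin{equation}\label{below}
\int S\,d\pi_p\ge m\Big(h_0-\frac\tau2\Big)-\frac{\Lambda^2}{\tau}(\mathcal K+\log L)\ge m(h_0-C\tau).
\end{equation}

\emph{Step 4. The estimate from above.} Now fix $U$, $V$ and $T$, and draw $\zeta$ from $\pi_p$. The vectors $y_i$ are independent, with laws $N(u_i,L^4I_r)$. The pair $(G_i,w_i)$ is determined by $y_1,\dots,y_{i-1}$. Since $G_i^\top w_i=0$,
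\[
\langle w_i,a_i\rangle\le\|e_i\|_{(k)}+w_i^\top(G-G_i)u_i .
\]
The update rule gives
\[
\|G-G_{i+1}\|_F^2=\|G-G_i\|_F^2-2\eta\,w_i^\top(G-G_i)y_i+\eta^2|w_i|^2|y_i|^2 .
\]
Take expectations, so that $y_i$ becomes $u_i$ in the middle term, and sum over $i$. Using \eqref{sizes} and $|w_i|^2\le1/k$, we find
\[
\sum_i\int w_i^\top(G-G_i)u_i\,d\pi_p\le\frac{CnL\tau^2}{\eta}+\frac{\eta}{2k}\big(Cnr+mrL^4\big)\le Cm\tau .
\]
Together with \eqref{errors}, this gives
\[
\int S\,d\pi_p\le m\big(t+\tau L^{1/4}+C\tau\big).
\]

Comparing with \eqref{below}, we obtain $t\ge h_0-\tau L^{1/4}-C\tau$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\sect{6. ASYMPTOTICS OF THE ERROR AND NUMERICAL EXPERIMENTS}

\subsect{6.1. The error of best approximation}

\begin{theorem}\label{main}
Let $A$ be given by \eqref{model}, and use the notation \eqref{notation}.
\begin{enumerate}
\item For every $\eps>0$ there is a $K$ such that, for all $n$, all $1\le r<n$ and all $\Sigma$,
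\[
\Prob\big(K^{-1}(\alpha+\beta)\le\mu_r(A)\le K(\alpha+\beta)\big)\ge1-\eps .
\]
\item Let $r=o(n)$ and $d/L\to\infty$. Assume also that $r/\log n\to\infty$ or that $\tau^2/(\sigma_r^2L)\to\infty$. Then w.h.p.
\[
\mu_r(A)=(1+o(1))\,\frac{\tau_r(A)}n\sqrt{2\log\frac nr}\,.
\]
\item Let $r=o(n)$ and $d/L\to0$. Then w.h.p.
\[
\mu_r(A)=(1+o(1))\,\frac{2\sigma_{r+1}}n\log\frac nr\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
When $r=o(n)$, we have $L\sim\log(n/r)$ and $\tau/n=o(\alpha)$. By passing to subsequences, we may assume that $r\le\log^2n$ for all $n$ or that $r>\log^2n$ for all $n$.

In part 3, $\alpha=o(\beta)$, and the claim follows from Theorems~\ref{upper} and~\ref{lowerbeta}.

In part 2, $\beta=o(\alpha)$, and Theorem~\ref{loweralpha} gives the lower bound. If $r/\log n\to\infty$, Theorem~\ref{upper} gives the upper bound. It remains to consider the case $r\le\log^2n$ and $\sigma_r^2L=o(\tau^2)$. Then $L\sim\log n$ and $\tau_{r-1}(A)\sim\tau$, so Theorem~\ref{rankone} applies.

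Suppose that part 1 fails. Then there is a sequence of counterexamples with $K\to\infty$, and we may assume that along it $L\to\infty$ or $L$ is bounded. In the first case, Theorem~\ref{upper} and a convex combination of the bounds in Theorems~\ref{lowerbeta} and~\ref{loweralpha} give $c(\alpha+\beta)\le\mu_r(A)\le2(\alpha+\beta)$ w.h.p. In the second case, $\alpha+\beta$ has order $\tau/n$. The lower bound is then \eqref{trivial}. The upper bound follows from Note~1 along a subsequence with $n\to\infty$, and from $\mu_r(A)\le\tau$ if $n$ is bounded. Each case gives a contradiction.
\end{proof}

{\bf Note 2.} The additional assumption in part 2 cannot be dropped. Let $r=1$ and $\Sigma=\diag(n,1,\dots,1)$, so that $d=n-1$. Then $A=O+(n-1)uv^\top$, where $O=UV^\top$, and given $O$ each of $u,v$ is uniform on the sphere. Let $O_{ij}$, $u_{i'}$ and $v_{j'}$ be the entries of largest modulus. W.h.p.\ $u_i=o(|u_{i'}|)$, $v_j=o(|v_{j'}|)$, and $n|u_{i'}v_{j'}|\sim2\log n$. So the submatrix $M$ in the rows $i,i'$ and columns $j,j'$ satisfies
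\[
|\det M|\sim n|O_{ij}u_{i'}v_{j'}|,\qquad \sum_{a,b}|M_{ab}|\sim n|u_{i'}v_{j'}| .
\]
If $M-E$ is singular, then $M^{-1}E$ has eigenvalue $1$, and so $\|E\|_C\sum_{a,b}|M_{ab}|\ge|\det M|$. By \eqref{jiang} and Theorem~\ref{upper}, we conclude that $\mu_1(A)=(\sqrt2+o(1))\alpha$. Thus, for small ranks, the constant can depend on the leading singular values.

\subsect{6.2. Optimality of the alternance method}

\begin{theorem}\label{algorithm}
Let $r=o(n)$ and $r/\log n\to\infty$. Suppose that $Z\in\R^{n\times r}$ is chosen in one of two ways:
\begin{enumerate}
\item $Z$ consists of the first $r$ columns of $V$, and $d/\log n\to\infty$;
\item $Z$ is a standard Gaussian matrix independent of $A$, and $r\sigma_1^2=o(\|A\|_F^2)$.
\end{enumerate}
Then w.h.p.
\[
\min_{Y\in\R^{n\times r}}\|A-YZ^\top\|_C=(1+o(1))\,\mu_r(A).
\]
\end{theorem}
\begin{proof}
In the first case, put $D=\diag(0,\dots,0,\sigma_{r+1},\dots,\sigma_n)$; the rows of $A-UDV^\top$ lie in the range of $Z$. In the second case, put $D=\Sigma$. In both cases $\|D\|_F\sim\tau$, $\|D\|_2\sqrt{\log n}=o(\tau)$ and $d/L\to\infty$. By \eqref{sphere}, w.h.p.\ all rows of $UD$ have norm at most $(1+o(1))\tau/\sqrt n$. Condition on $U$, and apply Lemma~\ref{step} with $H$ equal to the range of $Z$. This bounds the minimum by $(1+o(1))\alpha$, and Theorem~\ref{main} completes the proof.
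\end{proof}

Later steps of the method do not increase the error, so the same estimate holds for all of them.

\subsect{6.3. Examples and comparison with published experiments}

Let all singular values lie in $[1,2]$. Then part 2 of Theorem~\ref{main} applies to every rank $1\le r=o(n)$. In the experiment of \cite{MZT} they are uniform on $[1,2]$ and $r=\sqrt n$, which gives
\[
\mu_r(A)=(1+o(1))\sqrt{\frac{7\log n}{3n}} .
\]
So the true exponents of $\log n$ and $1/n$ are both $1/2$; the fitted values were $0.604$ and $0.495$. By Theorem~\ref{algorithm}, the alternance method reaches this value from a random Gaussian start. To leading order, this explains why the result does not depend on the start.

Convergence to the limit is slow. For $n=1400$ and $r=37$, the formula gives $0.110$, while the errors reported in \cite{MZT} are about $0.091$. If $\sqrt{2\log(n/r)}$ is replaced by the asymptotically equivalent quantile $z$ defined by $\Prob(|g|>z)=r/n$, the prediction becomes $z\sqrt{7/(3n)}\approx0.0906$. This agreement is only an observation, since our theorems do not control terms of that order.

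For a Haar orthogonal matrix, $\mu_r(A)\sim\sqrt{2\log(n/r)/n}$ for all $1\le r=o(n)$. Comparison with \eqref{jiang} shows that rank one already reduces the Chebyshev norm by the factor $\sqrt2$. There is no further gain in the leading term while $r=n^{o(1)}$, and the factor reaches $2$ at $r=\sqrt n$. In particular, at a fixed rank the rate is $\sqrt{\log n/n}$, which is smaller than the rate observed in \cite{B2}. A matrix with independent standard Gaussian entries has the form \eqref{model} conditionally on its spectrum. For it, $\mu_r(A)\sim\sqrt{2\log(n/r)}$ in the same range.

For decreasing spectra, Theorem~\ref{main} gives, w.h.p.,
\begin{align*}
\sigma_i&=i^{-s},\ \ s>1/2,\ \ \log n\ll r\ll n: & \mu_r(A)&\sim\frac{r^{1/2-s}}{n}\sqrt{\frac{2\log(n/r)}{2s-1}},\\
\sigma_i&=q^{\,i},\ \ 0<q<1,\ \ 1\le r\ll n: & \mu_r(A)&\sim\frac{2q^{\,r+1}\log(n/r)}{n},
\end{align*}
where $s$ and $q$ are fixed. If the spectrum consists of $N>r$ ones followed by zeros, the error has order $(\sqrt{(N-r)L}+L)/n$. This is consistent with the growth close to $(N-r)^{0.45}$ that was measured in \cite{B1}, after a rescaling, for $N$ near $r$.

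\sect{7. CONCLUSION}

For matrices with random singular vectors, the error of best low-rank approximation in the Chebyshev norm is governed by two spectral quantities, $\tau_r(A)$ and $\sigma_{r+1}$. We determined its order for every spectrum and rank. We also found its sharp asymptotics for slowly and for rapidly decreasing singular values, and showed that one step of the alternance method attains the global optimum asymptotically under the conditions of Theorem~\ref{algorithm}.

The sharp constant remains unknown in three cases. The first is the transition $d\asymp L$. The second is that of ranks proportional to $n$. The third is $r=O(\log n)$ and $d\gg L$ with $\sigma_r$ of order at least $\tau/\sqrt L$. In this last case, the constant in front of $\alpha$ lies between $1$ and $\sqrt2$, and Note~2 shows that the upper value can occur.

\end{document}
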